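\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\tn}[1]{\left\Vert #1\right\Vert_{\rm tr}}
\newcommand{\M}{{\rm M}}
\newcommand{\Test}{{\mathcal C}_0({\mathbb R}_0^+)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}
\title{Singular values of $\alpha$-circulants and $\alpha$-Toeplitz sequences:
a short proof by shifted quadrature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\alpha$ be a fixed positive integer and let $a_k$ be the Fourier
coefficients of an integrable function $f$. Ngondiep, Serra-Capizzano, and
Sesana determined the asymptotic singular value distribution of the
$\alpha$-Toeplitz matrices $[a_{r-\alpha s}]_{r,s=0}^{n-1}$. We give a short
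proof of their theorem which assumes no distribution result for Toeplitz or
Hankel matrices. The matrix is an integral of rank one matrices, and we
replace the integral by a truncated rectangle rule on a shifted grid. The new
matrix has explicit singular values, and their distribution, averaged over
the shift, is known exactly for every integrable $f$. The error is linear in
$f$, so it suffices to estimate it on a single exponential. The same
computation gives the singular values of $\alpha$-circulants, and the proof
extends to multilevel block sequences with integrable symbol.
\end{abstract}

\noindent{\bf Keywords:} $\alpha$-circulants, $\alpha$-Toeplitz matrices,
singular value distribution, trace norm.\\
{\bf AMS SC:} 15A18, 15B05.

\section{Introduction}\label{sec:intro}

Multiplying the column index of a Toeplitz or circulant matrix by a
nonnegative integer $\alpha$ produces the $\alpha$-Toeplitz and
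$\alpha$-circulant matrices
\[
T_{n,\alpha}=[a_{r-\alpha s}]_{r,s=0}^{n-1},\qquad
C_{n,\alpha}=[a_{(r-\alpha s)\bmod n}]_{r,s=0}^{n-1}.
\]
For $n=4$ and $\alpha=2$ they are
\[
T_{4,2}=\begin{bmatrix}
a_0&a_{-2}&a_{-4}&a_{-6}\\ a_1&a_{-1}&a_{-3}&a_{-5}\\
a_2&a_0&a_{-2}&a_{-4}\\ a_3&a_1&a_{-1}&a_{-3}\end{bmatrix},\qquad
C_{4,2}=\begin{bmatrix}
a_0&a_2&a_0&a_2\\ a_1&a_3&a_1&a_3\\
a_2&a_0&a_2&a_0\\ a_3&a_1&a_3&a_1\end{bmatrix}.
\]
These matrices combine a convolution with a change of sampling rate, as
happens in subdivision schemes, in multigrid projectors \cite{DSS}, and in
strided convolutional layers \cite{Yi}.

Suppose that $\alpha\ge1$ is fixed and that the $a_k$ are the Fourier
coefficients of a $2\pi$-periodic function $f$, integrable over
$Q=(-\pi,\pi)$. The main theorem of Ngondiep, Serra-Capizzano, and Sesana
\cite{NSS} says that, as $n\to\infty$, a fraction $1/\alpha$ of the singular
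values of $T_{n,\alpha}$ is distributed as
\begin{equation}\label{rho}
\rho(x)=\left(\frac1\alpha\sum_{h=0}^{\alpha-1}
\left|f\left(\frac{x+2\pi h}{\alpha}\right)\right|^2\right)^{1/2},
\end{equation}
while the rest cluster at zero. For $\alpha=1$ this is the theorem of Parter
and Avram \cite{Parter,Avram}, in the $L^1$ form due to Tyrtyshnikov,
Zamarashkin, and Tilli \cite{TZ,Tilli}.

The proof in \cite{NSS} cuts $T_{n,\alpha}$ into two groups of columns. The
first is treated through the case $\alpha=1$, approximating classes of
sequences, and the theorem on products of Toeplitz sequences \cite{algebra}.
The second is embedded in a larger Hankel matrix, to which a theorem of Fasino
and Tilli \cite{FT} applies. In the arXiv version, to which we refer
throughout, the details are given for scalar $f\in L^2(Q)$, and the $L^1$ and
multilevel cases are outlined. One can shorten the first half by viewing the
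first group of columns as a block Toeplitz matrix with $\alpha\times1$ blocks;
see \cite{BGMS,FAS} for the relevant theory and for reductions of this kind.
That route still rests on the two theorems in \cite{Tilli} and \cite{FT}.

Our proof uses none of these results. Beyond basic linear algebra, it needs
the density of trigonometric polynomials in $L^1$ and Mirsky's inequality,
whose short proof we recall. We compare the whole of $T_{n,\alpha}$ with one
matrix $B_y$, built from the values of $f$ on a uniform grid with shift $y$.
The singular values of $B_y$ are zeros and samples of $\rho$, so that
averaging over $y$ gives exactly the required integral, however rough $f$ is.
It remains to show that $T_{n,\alpha}-B_y$ is small on average. This is a
linear problem, and it reduces to $f(x)=e^{ikx}$, for which the two matrices
agree outside $3|k|+1$ columns.

The ingredients are classical. Comparison with circulants, followed by
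approximation of the symbol, is the standard approach for $\alpha=1$
\cite{Gray,Tyrt,TZ,GS}. Bounds for the trace norm by the $L^1$ norm of the
symbol are well known \cite{Avram,ST}, and a trace norm estimate for the
second group of columns, with $f$ bounded, is recorded in
\cite[Lemma 3.3]{Ngondiep}. Shifted grids underlie $\omega$-circulants
\cite{Davis} and the Floquet--Bloch decomposition, and averaging a quadrature
rule over shifts is the device of Cranley and Patterson \cite{CP}. Our
contribution is to combine them so that no splitting of the matrix, no
convergence of Riemann sums, and no passage to the limit in the distribution
function is needed. We have not found this argument in the literature.

Section \ref{sec:tools} fixes the notation and recalls Mirsky's inequality.
Section \ref{sec:circ} computes the singular values of $\alpha$-circulants by
means of a lemma that is used again in Section \ref{sec:toep}, where the main
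theorem is proved. Section \ref{sec:gen} covers the multilevel block case, and
Section \ref{sec:fin} contains final comments.

\section{General definitions and tools}\label{sec:tools}

If $A$ is a matrix whose smaller dimension is $\ell$, and
$\sigma_1(A)\ge\dots\ge\sigma_\ell(A)$ are its singular values, we put
\[
\Sigma_\sigma(F,A)=\frac1\ell\sum_{j=1}^{\ell}F(\sigma_j(A)),\qquad
\tn{A}=\sum_{j=1}^{\ell}\sigma_j(A).
\]
The trace norm satisfies $\tn{vw^*}=\|v\|_2\|w\|_2$. In particular, $\tn{A}$
is at most the sum of the Euclidean norms of the columns of $A$. We write
$\Test$ for the continuous functions on $[0,\infty)$ with bounded support.

\begin{definition}\label{def}
{\rm Let $\theta$ be a measurable function, scalar or matrix valued, on a set
$G$ of finite positive Lebesgue measure $\mu(G)$. For matrices $A_n$ whose
dimensions tend to infinity, $\{A_n\}\sim_\sigma(\theta,G)$ means that
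\[
\lim_{n\to\infty}\Sigma_\sigma(F,A_n)
=\frac1{\mu(G)}\int_G\Sigma_\sigma(F,\theta(t))\,dt
\qquad\text{for all }F\in\Test .
\]
For scalar $\theta$ the integrand is $F(|\theta(t)|)$.}
\end{definition}

Symbols are taken finite everywhere and extended periodically. We abbreviate
$\frac1{2\pi}\int_0^{2\pi}\phi(x)\,dx$ to $\M_x\,\phi(x)$, and set
$\|f\|_1=\M_x|f(x)|$. Cutting $[0,2\pi)$ into $k$ equal intervals gives, for
every integrable $\phi$,
\begin{equation}\label{shift}
\M_y\,\frac1k\sum_{j=0}^{k-1}\phi\left(\frac{y+2\pi j}{k}\right)=\M_x\,\phi(x).
\end{equation}
For $1\le k\le n$ we use the truncated Fourier vectors
\[
u_k(x)=\big(1,e^{-ix},\dots,e^{-i(k-1)x},0,\dots,0\big)^T\in\mathbb C^n .
\]
They are $2\pi$-periodic in $x$ and have norm $\sqrt k$. Moreover $u_k(x)$ and
$u_k(x')$ are orthogonal if $x-x'$ is a multiple of $2\pi/k$ but not of
$2\pi$.

The following inequality is due to Mirsky \cite{Mirsky}. We include a standard
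proof.

\begin{lemma}\label{mirsky}
For matrices $A$ and $B$ of the same size,
$\sum_j|\sigma_j(A)-\sigma_j(B)|\le\tn{A-B}$.
\end{lemma}

\begin{proof}
The eigenvalues of
$H_A=\left[\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right]$ are
$\pm\sigma_j(A)$, together with zeros if $A$ is not square. Split
$H_A-H_B=H_{A-B}=X-Y$ into its positive and negative parts, so that
$\tr X=\tr Y=\tn{A-B}$. The matrix $W=H_A+Y=H_B+X$ dominates $H_A$ and $H_B$.
By the min-max principle, so do its ordered eigenvalues. Hence
\[
\sum_j|\lambda_j(H_A)-\lambda_j(H_B)|
\le\sum_j\big(2\lambda_j(W)-\lambda_j(H_A)-\lambda_j(H_B)\big)=\tr X+\tr Y,
\]
and the left side is $2\sum_j|\sigma_j(A)-\sigma_j(B)|$.
\end{proof}

\section{Singular values of $\alpha$-circulant matrices}\label{sec:circ}

\begin{lemma}\label{fold}
Let $N=\gamma m$, with $\gamma,m$ positive integers. Let $v_0,\dots,v_{N-1}$
and $w_0,\dots,w_{m-1}$ be two orthonormal systems in $\mathbb C^n$, and put
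$w_{j+m}=w_j$. Then the singular values of $A=\sum_{j=0}^{N-1}c_jv_jw_j^*$ are
\[
\left(\sum_{h=0}^{\gamma-1}|c_{l+hm}|^2\right)^{1/2},\qquad l=0,\dots,m-1,
\]
together with $n-m$ zeros.
\end{lemma}

\begin{proof}
We have $A^*A=\sum_{j=0}^{N-1}|c_j|^2w_jw_j^*
=\sum_{l=0}^{m-1}\big(\sum_{h=0}^{\gamma-1}|c_{l+hm}|^2\big)w_lw_l^*$.
\end{proof}

The formula of \cite[Section 3]{NSS} is an immediate consequence.

\begin{theorem}\label{thm:circ}
Let $\alpha\ge0$, $\gamma=\gcd(n,\alpha)$, $n_\alpha=n/\gamma$, and
$P(x)=\sum_{k=0}^{n-1}a_ke^{ikx}$. The singular values of $C_{n,\alpha}$ are
\[
\left(\sum_{h=0}^{\gamma-1}
\left|P\left(\frac{2\pi(l+hn_\alpha)}{n}\right)\right|^2\right)^{1/2},
\qquad l=0,\dots,n_\alpha-1,
\]
together with $n-n_\alpha$ zeros.
\end{theorem}

\begin{proof}
With $x_j=2\pi j/n$, discrete Fourier inversion gives
\[
C_{n,\alpha}=\frac1n\sum_{j=0}^{n-1}P(x_j)\,u_n(x_j)\,u_n(\alpha x_j)^*.
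\]
The vectors $u_n(\alpha x_j)$ and $u_n(\alpha x_{j'})$ are equal if
$j\equiv j'\pmod{n_\alpha}$ and orthogonal otherwise. Apply Lemma \ref{fold}
with $N=n$ and $m=n_\alpha$.
\end{proof}

\section{Singular values of $\alpha$-Toeplitz matrices}\label{sec:toep}

Fix an integer $\alpha\ge1$. For $f\in L^1(Q)$, let $T_{n,\alpha}(f)$ be the
$\alpha$-Toeplitz matrix with coefficients $a_k=\M_x\,f(x)e^{-ikx}$. The
function $\rho$ in (\ref{rho}) is $2\pi$-periodic. It is integrable, since
$\rho(x)\le\sum_h|f((x+2\pi h)/\alpha)|$.

\subsection{Preparatory results}

Comparing entries, we see that
\begin{equation}\label{T}
T_{n,\alpha}(f)=\M_x\,f(x)\,u_n(x)\,u_n(\alpha x)^*.
\end{equation}
For $n\ge\alpha$ and $y\in[0,2\pi)$ put
\[
m=\lfloor n/\alpha\rfloor,\qquad N=\alpha m,\qquad x_j=\frac{y+2\pi j}{N},
\]
and define the following $n\times n$ discrete version of (\ref{T}):
\begin{equation}\label{B}
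B_y(f)=\frac1N\sum_{j=0}^{N-1}f(x_j)\,u_N(x_j)\,u_m(\alpha x_j)^*.
\end{equation}

\begin{lemma}\label{exact}
The singular values of $B_y(f)$ are $\rho((y+2\pi l)/m)$, $l=0,\dots,m-1$,
together with $n-m$ zeros.
\end{lemma}

\begin{proof}
Put $z_j=\alpha x_j=(y+2\pi j)/m$. Lemma \ref{fold} applies with
$\gamma=\alpha$ and
\[
v_j=\frac{u_N(x_j)}{\sqrt N},\qquad w_j=\frac{u_m(z_j)}{\sqrt m},\qquad
c_j=\frac{f(x_j)}{\sqrt\alpha}.
\]
Since $x_{l+hm}=(z_l+2\pi h)/\alpha$, we have
$\sum_h|c_{l+hm}|^2=\rho(z_l)^2$.
\end{proof}

\begin{lemma}\label{close}
For every $f\in L^1(Q)$,
\[
\nu_n(f):=\frac1n\,\M_y\tn{T_{n,\alpha}(f)-B_y(f)}\longrightarrow0
\qquad(n\to\infty).
\]
\end{lemma}

\begin{proof}
Both matrices are linear in $f$, so $\nu_n$ is a seminorm. The triangle
inequality in (\ref{T}) and (\ref{B}), together with (\ref{shift}), gives
\[
\tn{T_{n,\alpha}(f)}\le n\|f\|_1,\qquad
\M_y\tn{B_y(f)}\le\sqrt{Nm}\,\|f\|_1\le n\|f\|_1 .
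\]
Thus $\nu_n(f)\le2\|f\|_1$ for all $n$. As trigonometric polynomials are dense
in $L^1(Q)$, it suffices to consider $f(x)=e^{ikx}$, $k\in\mathbb Z$.

For this $f$, the $(r,s)$ entry of $T_{n,\alpha}(f)$ is $1$ if $r=\alpha s+k$,
and $0$ otherwise. Summing the geometric series in (\ref{B}), we find that the
$(r,s)$ entry of $B_y(f)$ is
\[
e^{i(\alpha s+k-r)y/N}\qquad\text{if }\ r<N,\quad s<m,\quad
r\equiv\alpha s+k\pmod N,
\]
and $0$ otherwise. So every column of either matrix has norm at most $1$. If
$|k|\le s<m-|k|$, then $0\le\alpha s+k<N$, and the two columns of index $s$
are the same unit vector. If $s>m+|k|$, then $\alpha s+k\ge\alpha(m+1)>n$, and
both are zero. At most $3|k|+1$ columns remain. Therefore, for every $y$,
\begin{equation}\label{mono}
\tn{T_{n,\alpha}(e^{ikx})-B_y(e^{ikx})}\le6|k|+2,
\end{equation}
and $\nu_n(e^{ikx})\le(6|k|+2)/n\to0$.
\end{proof}

\subsection{The distribution theorem}

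\begin{theorem}[\cite{NSS}]\label{main}
Let $\alpha\ge1$ be a fixed integer and let $f\in L^1(Q)$. Then, for every
$F\in\Test$,
\begin{equation}\label{limit}
\lim_{n\to\infty}\Sigma_\sigma(F,T_{n,\alpha}(f))
=\frac1\alpha\,\M_x\,F(\rho(x))+\left(1-\frac1\alpha\right)F(0).
\end{equation}
Equivalently, $\{T_{n,\alpha}(f)\}\sim_\sigma(\theta,Q\times[0,1])$, where
$\theta(x,t)=\rho(x)$ for $t\le1/\alpha$ and $\theta(x,t)=0$ for $t>1/\alpha$.
\end{theorem}

\begin{proof}
First let $F$ be a Lipschitz function on $[0,\infty)$, with constant
$\Lip(F)$. By Lemma \ref{exact} and (\ref{shift}),
\[
\M_y\,\Sigma_\sigma(F,B_y(f))
=\frac mn\,\M_x\,F(\rho(x))+\left(1-\frac mn\right)F(0),
\]
and this tends to the right side of (\ref{limit}), because $m/n\to1/\alpha$.
By Lemmas \ref{mirsky} and \ref{close},
\[
\big|\Sigma_\sigma(F,T_{n,\alpha}(f))-\M_y\,\Sigma_\sigma(F,B_y(f))\big|
\le\Lip(F)\,\nu_n(f)\longrightarrow0 .
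\]
This proves (\ref{limit}) for Lipschitz $F$. Every $F\in\Test$ is a uniform
limit of Lipschitz functions. Since $\Sigma_\sigma(F,T_{n,\alpha}(f))$ and the
right side of (\ref{limit}) are averages of values of $F$, the relation
passes to uniform limits.
\end{proof}

\begin{remark}
{\rm The proof also covers unbounded Lipschitz test functions. For instance,
$F(\sigma)=\sigma$ gives $\tn{T_{n,\alpha}(f)}/n\to\|\rho\|_1/\alpha$.}
\end{remark}

\section{Generalizations}\label{sec:gen}

Now let $n$ and $\alpha$ be $d$-indices, and let $f$ be an integrable function
on $Q^d$ whose values are $p\times q$ matrices. Products, quotients, integer
parts, and inequalities of vectors are meant componentwise. We write
$\hat n=n_1\cdots n_d$ and $\kappa=\min\{p,q\}$, and $n\to\infty$ means
$\min_\ell n_\ell\to\infty$. The mean $\M$ is now taken over $[0,2\pi)^d$. The
matrix $T_{n,\alpha}(f)=[a_{r-\alpha s}]_{0\le r,s<n}$, with
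$a_k=\M_x\,f(x)e^{-ik\cdot x}$ and indices in lexicographic order, has size
$p\hat n\times q\hat n$. If all entries of $\alpha$ are positive, we replace
(\ref{rho}) by the positive semidefinite $q\times q$ matrix
\[
\rho(x)=\left(\frac1{\hat\alpha}\sum_{0\le h<\alpha}
(f^*f)\left(\frac{x+2\pi h}{\alpha}\right)\right)^{1/2}.
\]

\begin{theorem}\label{multi}
Let $\alpha$ be a fixed vector of nonnegative integers and let $f$ be as
above.
\begin{itemize}
\item[{\rm(a)}] If all entries of $\alpha$ are positive, then for every
$F\in\Test$
\begin{equation}\label{limit-d}
\lim_{n\to\infty}\Sigma_\sigma(F,T_{n,\alpha}(f))
=F(0)+\frac1{\kappa\hat\alpha}\,
\M_x\sum_{j=1}^q\big[F(\sigma_j(\rho(x)))-F(0)\big].
\end{equation}
\item[{\rm(b)}] If some entry of $\alpha$ is zero, then
$\{T_{n,\alpha}(f)\}\sim_\sigma(0,Q^d)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Define $m$, $N$, $x_j$, $z_j$ componentwise by the formulas of Section
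\ref{sec:toep}, with $y\in[0,2\pi)^d$. Let $u_k(x)$ be the Kronecker product
of the $d$ corresponding one-level vectors. Identity (\ref{shift}) holds in
each variable, and we compare
\begin{align*}
T_{n,\alpha}(f)&=\M_x\,\big(u_n(x)u_n(\alpha x)^*\big)\otimes f(x),\\
B_y(f)&=\frac1{\hat N}\sum_{0\le j<N}
\big(u_N(x_j)u_m(z_j)^*\big)\otimes f(x_j).
\end{align*}

The vectors $u_N(x_j)/\sqrt{\hat N}$, $0\le j<N$, are orthonormal. So are the
vectors $w_l=u_m(z_l)/\sqrt{\hat m}$, $0\le l<m$, and $w_{l+hm}=w_l$. Hence
\[
B_y(f)^*B_y(f)=\frac1{\hat\alpha}\sum_{0\le j<N}w_jw_j^*\otimes(f^*f)(x_j)
=\sum_{0\le l<m}w_lw_l^*\otimes\rho(z_l)^2 .
\]
The nonzero singular values of $B_y(f)$ are therefore those of the matrices
$\rho(z_l)$, counted with multiplicity. For Lipschitz $F$, (\ref{shift}) gives
\begin{equation}\label{exact-d}
\M_y\,\Sigma_\sigma(F,B_y(f))=F(0)+\frac{\hat m}{\kappa\hat n}\,
\M_x\sum_{j=1}^q\big[F(\sigma_j(\rho(x)))-F(0)\big].
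\end{equation}

Next put $\nu_n(f)=\hat n^{-1}\M_y\tn{T_{n,\alpha}(f)-B_y(f)}$. The trace norm
is multiplicative on Kronecker products, so the triangle inequality and
(\ref{shift}) give $\nu_n(f)\le2\,\M_x\tn{f(x)}$. To prove $\nu_n(f)\to0$ it
thus suffices, by density, to take $f(x)=e^{ik\cdot x}E$ with $E$ a constant
matrix. Then
\[
T_{n,\alpha}(f)=T^{(1)}\otimes\dots\otimes T^{(d)}\otimes E,\qquad
B_y(f)=B^{(1)}\otimes\dots\otimes B^{(d)}\otimes E,
\]
where $T^{(\ell)}$ and $B^{(\ell)}$ are the two matrices in (\ref{mono}) for
the data $n_\ell,\alpha_\ell,k_\ell,y_\ell$. Their columns have norm at most
$1$, so their trace norms are at most $n_\ell$. Exchanging one factor at a
time and using (\ref{mono}), we obtain
\[
\nu_n(f)\le\tn{E}\sum_{\ell=1}^d\frac{6|k_\ell|+2}{n_\ell}\longrightarrow0 .
\]

By Lemma \ref{mirsky}, $\Sigma_\sigma(F,T_{n,\alpha}(f))$ differs from
(\ref{exact-d}) by at most $\Lip(F)\nu_n(f)/\kappa$. Since
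$\hat m/\hat n\to1/\hat\alpha$, relation (\ref{limit-d}) holds for Lipschitz
$F$. It extends to $\Test$ by uniform approximation.

(b) If $\alpha_\ell=0$, the block column of index $s$ does not depend on
$s_\ell$. So at most $q\hat n/n_\ell=o(\hat n)$ singular values are nonzero.
\end{proof}

\begin{remark}
{\rm When $p\ge q$, and in particular for scalar symbols, (\ref{limit-d})
says that $\{T_{n,\alpha}(f)\}\sim_\sigma(\theta,Q^d\times[0,1]^d)$, where
$\theta(x,t)=\rho(x)$ on the box $0\le t\le1/\alpha$ and $\theta(x,t)=0$
elsewhere. This is the multilevel statement of \cite[Section 6]{NSS}. When
$\alpha=(1,\dots,1)$ and $p,q$ are arbitrary, (\ref{limit-d}) is Tilli's
theorem $\{T_n(f)\}\sim_\sigma(f,Q^d)$, which is thus obtained as a special
case.}
\end{remark}

\section{Conclusions and future work}\label{sec:fin}

The exact formula for $\alpha$-circulants and the distribution theorem for
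$\alpha$-Toeplitz sequences with integrable symbol come from the same
computation, Lemma \ref{fold}. The only additional estimate specific to these
matrices is the column count (\ref{mono}). The method does not give the
eigenvalues for $\alpha\ge2$, because a small perturbation in trace norm need
not preserve the eigenvalue distribution of a nonnormal sequence. For that
problem we refer to \cite{SS}.

\end{document}
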